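# Safe Smoothing Kernels for the Time-Varying Concordance Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The concordance index for time-varying risk is maximised by the hazard rate. Many survival models predict step functions, however, and must be smoothed before they have a hazard rate. We ask which guarantees survive this step. Call a kernel *safe* if the smoothed true model is never outscored by a time-constant risk score, and *monotone* if narrowing the bandwidth never lowers its concordance. We determine both classes among all integrable kernels. When the hazard rate is smoothed, the safe kernels are the densities of subordinators stopped at an exponential time, and the monotone kernels are the one-sided exponential and Lomax densities. When the survival function is smoothed, each property holds for the one-sided exponential kernel and no other. In particular, no symmetric or compactly supported kernel has either property. With a triangular kernel, the true model can score arbitrarily close to 0 while a proportional hazards predictor scores arbitrarily close to 1.

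*Keywords:* Concordance index; Crossing hazards; Kernel smoothing; Subordinator.

## 1 Introduction

Survival models are often judged by how well they order patients, usually through the concordance index of Harrell et al. (1984). When hazard rates cross, the correct order changes during follow-up, and the index should use a risk score that changes with it.

Our setup is that of Gandy and Matcham (2022). The triples $(X_i,U_i,Z_i)$ of lifetime, censoring time and covariate are independent and identically distributed. Given $Z_i$, the two times are independent, and $U_i$ is bounded by a constant. Censoring may depend on the covariate. Write $T_i=X_i\wedge U_i$ and $D_i=\mathbb I(X_i\le U_i)$. Given $Z_i=z$, the lifetime has a locally integrable hazard rate $\alpha(t|z)$, survival function $S(t|z)$ and density $f(t|z)$. For $t<0$ we put $\alpha=f=0$ and $S=1$. We assume that $\pi_{comp}=P(D_1=1,T_1\le T_2)>0$. The concordance of a measurable risk score $q(t|z)$ is

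$$
C_q=E\Big\{\mathbb I[q(T_1|Z_1)>q(T_1|Z_2)]+\tfrac12\mathbb I[q(T_1|Z_1)=q(T_1|Z_2)]\ \Big|\ D_1=1,\ T_1\le T_2\Big\}.
$$

A time-constant score $r(z)$, such as the linear predictor of a Cox model, gives Harrell's index $C_r$. Nowak-Vila et al. (2023) study the best scores of this kind. The score $-S(t|z)$ gives the index $C^{td}$ of Antolini et al. (2005). These indices can prefer a wrong model to the true one (Blanche et al., 2019; Rindt et al., 2022), and comparisons depend on how predicted curves are turned into scores (Sonabend et al., 2022). Gandy and Matcham (2022) showed that the hazard rate gives a proper index, meaning that $C_\alpha\ge C_q$ for all $q$.

A Kaplan–Meier curve or a survival forest does not supply a hazard rate. In their Section 5, Gandy and Matcham obtain one by smoothing the survival curve with a triangular kernel. Their theorem does not cover this step. A short reversal of two hazard rates disappears under smoothing, so properness is lost even if the curve is exactly right. We ask how much of it can be kept.

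A *kernel* is any $K\in L^1(\mathbb R)$ with $\int K=1$, identified up to null sets. We assume neither positivity nor continuity. The kernel is *one-sided* if it vanishes on $(-\infty,0)$, so that smoothing uses only earlier times. For a bandwidth $b>0$ let $K_b(u)=K(u/b)/b$. We consider two scores, with convolutions taken in time:

$$
q^H_b=K_b*\alpha,\qquad q^S_b=\frac{K_b*f}{K_b*S}.
$$

A score is set to zero wherever it is undefined. The first scheme, *hazard smoothing*, is the population version of the smoothed Nelson–Aalen estimator (Ramlau-Hansen, 1983). The second, *survival smoothing*, is the population version of the method of Gandy and Matcham. Denote the resulting concordances by $C^H(b)$ and $C^S(b)$, or by $C(b)$ when either is meant.

For a given scheme, we call $K$

- **safe** if $C(b)\ge C_r$ for every distribution as above, every $b>0$ and every time-constant score $r$;
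- **monotone** if $C(b)$ is non-increasing in $b$ for every distribution as above.

With a safe kernel, the true model never scores below $1/2$ or below the linear predictor of any Cox model. With a monotone kernel, it never gains from being blurred further.

The closest characterisations that we know concern crossings of a smoothed signal. The Gaussian kernel is singled out by requiring that further smoothing creates no zero crossings (Babaud et al., 1986; Yuille and Poggio, 1986). Steinerberger (2019) deduced from work of Schoenberg that the exponential is the only decreasing one-sided kernel that never adds level crossings. Concordance depends on where crossings lie, and the classes we obtain are different.

Our contribution is a complete classification of the safe and the monotone kernels for both schemes. Section 2 treats safety under hazard smoothing by reducing it to classical potential theory. The main results are the classification of monotone kernels in Section 3 and the uniqueness of the exponential kernel for survival smoothing in Section 4. Section 5 gives two worked examples.

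## 2 Smoothing the Hazard Rate

A *subordinator* is a non-decreasing Lévy process $(\xi_v)_{v\ge0}$ started at zero.

**THEOREM 1.** *A kernel is safe for hazard smoothing if and only if it is the density of $\xi_{\mathbf e}$, where $\xi$ is a subordinator and $\mathbf e$ is an independent standard exponential variable. In that case $\bar K(x)=\int_x^\infty K$ satisfies*

$$
\bar K(x+y)\ge \bar K(x)\bar K(y)\qquad(x,y\ge0). \tag{1}
$$

A safe kernel is thus non-negative and one-sided. Iterating (1) shows that its tail is at least exponential. This excludes the triangular, Epanechnikov, uniform and Gaussian kernels, as well as their one-sided versions. By the facts below, mixtures of exponential densities are safe, and so are gamma densities with shape at most 1.

Write $\hat k(s)=\int_0^\infty e^{-su}k(u)\,du$. A *Bernstein function* is a function on $(0,\infty)$ of the form

$$
\phi(s)=\kappa+ds+\int_{(0,\infty)}(1-e^{-su})\,\nu(du), \tag{2}
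$$

where $\kappa,d\ge0$ and $\nu$ is a measure with $\int(1\wedge u)\,\nu(du)<\infty$. We use three facts from Schilling et al. (2012, Chapters 3, 5 and 7).

- **(B1)** A finite pointwise limit of Bernstein functions is a Bernstein function.
- **(B2)** The relation $Ee^{-s\xi_v}=e^{-v\phi(s)}$ matches the laws of subordinators with the Bernstein functions having $\kappa=0$.
- **(B3)** If $k\neq0$ is integrable and completely monotone on $(0,\infty)$, then $1/\hat k$ has the form (2), and $\nu$ has a completely monotone density.

For a pair of individuals, let $\tau=T_1\wedge T_2$ and $\delta(t)=\alpha(t|Z_1)-\alpha(t|Z_2)$. For a function $Y$ of time, define

$$
J(Y)=\int_0^\tau \operatorname{sgn}[Y(t)]\,\delta(t)\,dt,\qquad\text{with }\operatorname{sgn}0=0.
$$

The first lemma restates the calculation behind Theorem 1 of Gandy and Matcham (2022). All lemmas are proved in the Appendix.

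**LEMMA 1.** *We have $E\int_0^\tau|\delta|\le2\pi_{comp}$ and, for every risk score $q$,*

$$
C_q=\frac12+\frac{E\,J[q(\cdot|Z_1)-q(\cdot|Z_2)]}{4\pi_{comp}}.
$$

To prove an inequality between concordances, it therefore suffices to prove it for $J$ with $\tau$ and $\delta\in L^1[0,\tau]$ held fixed. The second lemma provides a converse for both schemes.

**LEMMA 2.** *Let $\tau\in\mathbb R$, and let $\delta:\mathbb R\to\mathbb R$ be any bounded measurable function that is integrable on $(-\infty,\tau]$. The inequality*

$$
\int_{-\infty}^\tau|\delta|\,\mathbb I(B\delta>0)\,dt\ \le\ \int_{-\infty}^\tau|\delta|\,\mathbb I(A\delta\ge0)\,dt \tag{3}
$$

*holds in each of the following cases.*

*(a) $K$ is safe for one of the two schemes, $A=K*\delta$ and $B=-1$.*

*(b) $K$ is monotone for one of the two schemes, $A=K_b*\delta$ and $B=K_{b'}*\delta$, where $b<b'$.*

*In both cases $K$ is one-sided.*

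The sufficiency argument below is the one Garsia (1965) gave for Hopf's maximal ergodic lemma, adapted to a semigroup. The necessity argument is the resolvent construction familiar from Hunt (1957) and from the completely positive kernels of Clément and Nohel (1981). Inequality (1) is known for geometric sums (Brown, 1990).

*Proof of Theorem 1.* **Sufficiency.** Replacing $\xi$ by $b\xi$, we may take $b=1$. Extend functions in $L^1[0,\tau]$ by zero to negative times, and put $P_vg(t)=e^{-v}Eg(t-\xi_v)$. This is a strongly continuous semigroup of positive contractions. The difference of the two scores is $Y=K*\delta=\int_0^\infty P_v\delta\,dv$, so

$$
\frac{Y-P_hY}{h}=\frac1h\int_0^hP_v\delta\,dv\ \longrightarrow\ \delta\quad\text{in }L^1[0,\tau]\quad(h\downarrow0).
$$

Let $\theta=(1+\operatorname{sgn}Y)/2$. Then $\theta Y=Y^+$ and $\theta P_hY\le P_h(Y^+)$, which gives $\int_0^\tau\theta(Y-P_hY)\ge0$. Hence $\int_0^\tau\theta\delta\ge0$, that is, $J(Y)\ge-\int_0^\tau\delta$. Applying this also to $-\delta$ yields

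$$
J(Y)\ge\Big|\int_0^\tau\delta\Big|\ge J[r(Z_1)-r(Z_2)].
$$

By Lemma 1, $K$ is safe.

**Necessity.** By Lemma 2, $K$ is one-sided. For $\lambda>0$ let $R_\lambda=\sum_{n\ge0}(-\lambda)^nK^{*(n+1)}$. The series converges in $L^1([0,\infty),e^{-su}du)$ for large $s$, and $R_\lambda+\lambda K*R_\lambda=K$.

Take $\tau>0$ and a bounded function $g$ on $[0,\tau]$. Put $Y=R_\lambda*g$, and let $\delta=g-\lambda Y$ on $[0,\tau]$ and $\delta=0$ elsewhere. Then $K*\delta=Y$ on $[0,\tau]$. Lemma 2(a) says that $\int_G\delta\ge0$, where $G$ is the subset of $[0,\tau]$ on which either $Y>0$, or $Y=0$ and $\delta>0$. Therefore

$$
\lambda\int_0^\tau(R_\lambda*g)^+=\int_G(g-\delta)\le\int_0^\tau g^+.
$$

Choose $g=\pm n\mathbb I_{[0,1/n]}$ and let $n\to\infty$. Since $\tau$ is arbitrary, the minus sign gives $R_\lambda\ge0$ and the plus sign gives $\lambda\int_0^\infty R_\lambda\le1$.

As $R_\lambda\ne0$, the identity $\hat R_\lambda=(1-\lambda\hat R_\lambda)\hat K$ shows that $\hat K>0$. It also gives

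$$
\frac{\lambda}{1+\lambda\hat K(s)}=\lambda\Big(1-\lambda\int_0^\infty R_\lambda\Big)+\int_0^\infty(1-e^{-su})\,\lambda^2R_\lambda(u)\,du .
$$

The right side is a Bernstein function. Letting $\lambda\to\infty$, (B1) shows that $1/\hat K$ is one too, with $\kappa=1/\hat K(0)=1$. By (B2) there is a subordinator with exponent $\phi=1/\hat K-1$. It satisfies $Ee^{-s\xi_{\mathbf e}}=1/[1+\phi(s)]=\hat K(s)$, so $K$ is the density of $\xi_{\mathbf e}$.

Finally, let $\zeta_x=\inf\{v:\xi_v>x\}$, so that $\bar K(x)=Ee^{-\zeta_x}$. By the strong Markov property, $\zeta_{x+y}\le\zeta_x+\zeta_y'$, where $\zeta'_y$ is a copy of $\zeta_y$ independent of $\zeta_x$. This proves (1). ∎

## 3 Dependence on the Bandwidth

One might expect any reasonable kernel to lose concordance steadily as its bandwidth grows. Up to scale, only a one-parameter family does so.

**THEOREM 2.** *A kernel is monotone for hazard smoothing if and only if it is one-sided and, for $u>0$,*

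$$
K(u)=\frac1a\,e^{-u/a}\qquad\text{or}\qquad K(u)=\frac{p-1}{a}\Big(1+\frac ua\Big)^{-p}, \tag{4}
$$

*where $a>0$ and $p>1$. For these kernels, every distribution and every $b>0$, the concordance $C=C^H$ satisfies*

$$
\sup_rC_r\ \le\ C^{td}=\lim_{b'\to\infty}C(b')\ \le\ C(b)\ \le\ \lim_{b'\to0}C(b')=C_\alpha. \tag{5}
$$

The kernels (4) are the exponential and Lomax densities, that is, the generalised Pareto densities with unbounded support. Each gives a monotone path from Antolini's index to the index of Gandy and Matcham.

The monotonicity is not pointwise in time. A wider bandwidth can correct the order of a pair at a particular moment, and the proof must show that earlier losses outweigh such gains. The next lemma does this. Primes on $Y$ and $V$ denote time derivatives.

**LEMMA 3.** *Let $\delta\in L^1[0,\tau]$, and let $Y(t,b)$ be defined for $t\in[0,\tau]$ and $b$ in a compact interval. Suppose that $Y$, $V=\partial_bY$ and $V'$ are jointly continuous, that $Y$ is absolutely continuous in $t$, and that $V(0,b)=0$. Suppose also that, for some constant $M$ and every $b$,*

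$$
V\,(\delta-Y')\le M|Y|\quad\text{for almost every }t, \tag{6}
$$

$$
|V(\tau,b)|\le\int_0^\tau\operatorname{sgn}(Y)\,V'\,dt. \tag{7}
$$

*Then $J[Y(\cdot,b)]$ is non-increasing in $b$.*

We also need two properties of the kernels (4).

**LEMMA 4.** *Let $k(u)=e^{-u/b}$ or $k(u)=(1+u/b)^{-p}$ on $[0,\infty)$, with $p>1$. For each $b$ there is a bounded, non-negative, non-increasing and absolutely continuous function $m$ on $[0,\infty)$ such that $\partial_bk=m*k$.*

**LEMMA 5.** *For the kernels (4), the two limits in (5) hold under both schemes. Moreover, $C^{td}\ge C_r$ for every time-constant $r$.*

For necessity we examine a double zero of the smoothed hazard difference, as is done for smoothed signals by Babaud et al. (1986) and Yuille and Poggio (1986). Changing the bandwidth by $\varepsilon$ moves a simple zero by $O(\varepsilon)$. At a double zero it can reverse the order of the pair for a time of order $\sqrt\varepsilon$. The double zero therefore decides whether concordance rises or falls, and this forces a differential equation on $K$.

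*Proof of Theorem 2.* **Sufficiency.** Absorb $a$ into $b$ and drop the normalising constant, which does not affect signs. The difference of the scores is then $Y=k*\delta$, with $k$ as in Lemma 4. Since $\partial_bk$ vanishes at $u=0$, we have $V=(\partial_bk)*\delta$ and $V'=(\partial_bk')*\delta$. The regularity conditions of Lemma 3 thus hold on any compact interval of positive bandwidths.

We have $Y'=\delta+k'*\delta$. In the exponential case this gives $\delta-Y'=Y/b$. In the Lomax case $k'=\partial_bk-(p/b)k$, so

$$
V(\delta-Y')=(p/b)\,VY-V^2.
$$

As $V$ is bounded, (6) holds in both cases.

By Lemma 4, $V=m*Y$, and so $V'=m(0)Y+m'*Y$. Since $m'\le0$,

$$
\operatorname{sgn}(Y)V'\ \ge\ m(0)|Y|+m'*|Y|=(m*|Y|)'.
$$

Integrating and using $m*|Y|\ge|V|$ gives (7). Lemmas 3 and 1 show that $K$ is monotone, and Lemma 5 then gives (5).

**Necessity.** By Lemma 2, $K$ is one-sided. For $\varphi\in C_c^\infty(\mathbb R)$ define

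$$
\ell_0(\varphi)=\int K\varphi,\qquad \ell_1(\varphi)=\int K\varphi',\qquad \ell_2(\varphi)=\int uK(u)\varphi'(u)\,du.
$$

Steps 1 and 2 prove that

$$
\ell_0(\varphi)=\ell_1(\varphi)=0\quad\Longrightarrow\quad\varphi(0)\,\ell_2(\varphi)\le0. \tag{8}
$$

Suppose that $\varphi$ violates (8). Changing its sign if necessary, assume that $\varphi(0)>0$ and $\ell_2(\varphi)>0$.

*Step 1: construction of a hazard difference.* Choose $\gamma>0$ so small that $\hat K(j\gamma)>0$ for $j=1,2,3$. For $\eta>0$ let $\delta(t)=0$ when $t>0$, and

$$
\delta(t)=\varphi(-t)+\eta\Big[\frac{e^{\gamma t}}{\hat K(\gamma)}-\frac{2e^{2\gamma t}}{\hat K(2\gamma)}+\frac{e^{3\gamma t}}{\hat K(3\gamma)}\Big]\qquad(t\le0).
$$

All derivatives of $\delta$ decay exponentially at $-\infty$. Hence

$$
Y(t,b)=(K_b*\delta)(t)=\int_0^\infty K(u)\,\delta(t-bu)\,du
$$

is smooth on $(-\infty,0]\times(0,\infty)$. With $\psi(t)=e^{\gamma t}(1-e^{\gamma t})^2$ we have

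$$
Y(t,1)=\int K(u)\varphi(u-t)\,du+\eta\,\psi(t).
$$

Thus $Y(0,1)=\partial_tY(0,1)=0$. Also $\partial_bY(0,1)=\ell_2(\varphi)+O(\eta)$ and $\delta(0)=\varphi(0)+O(\eta)$.

Fix $\eta$ small enough that the last two quantities are positive. By Sard's theorem, we can also take $-\eta$ to be a regular value of the smooth function $\psi(t)^{-1}\int K(u)\varphi(u-t)\,du$ on $(-\infty,0)$. Every negative zero of $Y(\cdot,1)$ is then simple.

*Step 2: comparison of nearby bandwidths.* Let $A=Y(\cdot,1-\varepsilon)$ and $B=Y(\cdot,1+\varepsilon)$, and put

$$
W=|\delta|\,[\mathbb I(B\delta>0)-\mathbb I(A\delta\ge0)].
$$

Lemma 2(b) gives $\int_{-\infty}^0W\le0$. Note that $W=0$ wherever $AB>0$.

Choose $\rho\in(0,1)$ and $c_0>0$ such that $\delta\ge c_0$ and $\partial_bY\ge c_0$ for $t\in[-\rho,0]$ and $|b-1|\le\rho$. Choose $L>\rho$ such that $\varphi=0$ on $[L,\infty)$. We consider three ranges of $t$ for small $\varepsilon$, writing $M_1,M_2$ for positive constants independent of $\varepsilon$.

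For $t\le-L$, only the three exponentials contribute to $Y$. Hence $e^{-\gamma t}Y(t,b)\to\eta(1-e^{\gamma t})^2$ uniformly as $b\to1$. The limit is bounded away from zero on this range, so $A,B>0$ and $W=0$.

For $-L\le t\le-\rho$, the inequality $AB\le0$ implies $|Y(t,1)|\le M_1\varepsilon$. The zeros of $Y(\cdot,1)$ in this compact interval are simple, so this happens on a set of measure $O(\varepsilon)$. The integral of $W$ over this range is $O(\varepsilon)$.

For $-\rho\le t\le0$, we have $\delta\ge c_0$ and

$$
A\le Y(t,1)-c_0\varepsilon,\qquad B\ge Y(t,1)+c_0\varepsilon,\qquad |Y(t,1)|\le M_2t^2.
$$

So $W\ge0$ on this range, and $W\ge c_0$ when $M_2t^2<c_0\varepsilon$.

Altogether, $\int_{-\infty}^0W\ge c_0\sqrt{c_0\varepsilon/M_2}-O(\varepsilon)$, which is positive for small $\varepsilon$. This contradiction proves (8).

*Step 3: the differential equation.* Let $N=\ker\ell_0\cap\ker\ell_1$. A linear functional that vanishes on $N$ is a linear combination of $\ell_0$ and $\ell_1$.

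Suppose first that $\varphi(0)=0$ for all $\varphi\in N$. Then $\varphi(0)=c_1\ell_0(\varphi)+c_2\ell_1(\varphi)$ for all test functions. Here $c_2\neq0$, because $K$ is a function. Thus $c_2K'=c_1K$ on $(0,\infty)$ in the sense of distributions, and $K$ is an exponential density.

Otherwise, take $\varphi_0\in N$ with $\varphi_0(0)=1$. By (8), $c=-\ell_2(\varphi_0)\ge0$. If $\varphi\in N$ and $\varphi(0)=0$, then (8) applied to $\varphi_0+x\varphi$ for all real $x$ gives $\ell_2(\varphi)=0$. Hence $\ell_2(\varphi)+c\varphi(0)$ vanishes on $N$. Write this functional as $(p-1)\ell_0-a\ell_1$ with $a,p\in\mathbb R$. In the sense of distributions,

$$
[(u+a)K]'+(p-1)K=c\,\mu_0, \tag{9}
$$

where $\mu_0$ is the unit mass at zero. On each component of $(0,\infty)\setminus\{-a\}$, the kernel is therefore a constant multiple of $|u+a|^{-p}$.

If $a\le0$, this power is not integrable on $(-a,\infty)$ for any $p$, so $K$ vanishes there. For $a=0$ this contradicts $\int K=1$. For $a<0$ it makes $K$ a positive multiple of $|u+a|^{-p}$ on $(0,-a)$. The jump at zero in (9) then gives $c=aK(0+)<0$, again a contradiction. Hence $a>0$, integrability forces $p>1$, and $K$ is a Lomax density. ∎

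## 4 Smoothing the Survival Function

We now turn to the scheme used by Gandy and Matcham. It is non-linear in the hazard rate, and both classes shrink to a single kernel shape.

**THEOREM 3.** *For survival smoothing, the following are equivalent:*

*(i) $K(u)=a^{-1}e^{-u/a}\,\mathbb I(u>0)$ for some $a>0$;*

*(ii) $K$ is monotone;*

*(iii) $K$ is safe.*

*When they hold, $C=C^S$ satisfies (5).*

The resulting score is easy to compute. For $a=1$, the smoothed curve $\tilde S=K_b*S$ solves $b\tilde S'=S-\tilde S$, so

$$
q^S_b(t|z)=\frac1b\Big[1-\frac{S(t|z)}{\tilde S(t|z)}\Big]. \tag{10}
$$

Individuals are thus ranked by their survival probability divided by its own exponential moving average. No numerical differentiation is needed.

The last part of the proof uses a converse of the known fact that adding an independent variable with increasing hazard rate preserves the hazard rate order (Shaked and Shanthikumar, 2007, Section 1.B).

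*Proof of Theorem 3.* **(i) implies (ii).** We may take $a=1$. For individual $i\in\{1,2\}$, write $\alpha_i,S_i,\tilde S_i,q_i$ for the functions above. Put $y_i=\log(\tilde S_i/S_i)$ and $v_i=\partial_by_i$. We have

$$
\tilde S_i(t)=\int_0^\infty e^{-u}S_i(t-bu)\,du=e^{-t/b}+\frac1b\int_0^te^{-(t-s)/b}S_i(s)\,ds.
$$

The first expression shows that $y_i\ge0$ and $v_i\ge0$. The second shows that $y_i$, $q_i$ and their derivatives in $b$ are jointly continuous, and that $y_i=v_i=0$ at $t=0$. From (10) and $q_i=-(\log\tilde S_i)'$,

$$
q_i=\frac{1-e^{-y_i}}b,\qquad y_i(t)=\int_0^t(\alpha_i-q_i).
$$

Differentiating in $b$ gives

$$
v_i'=-\partial_bq_i=q_i\Big(\frac1b+v_i\Big)-\frac{v_i}b. \tag{11}
$$

Let $Y=y_1-y_2$, $V=v_1-v_2$ and $Q=q_1-q_2$. Then $\operatorname{sgn}Q=\operatorname{sgn}Y$, $|Q|\le|Y|/b$ and $\delta-Y'=Q$. So (6) holds on any compact interval of positive bandwidths. Subtracting the two equations (11) gives

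$$
V'=F-\omega V,\qquad F=Q\Big(\frac1b+v_1\Big),\qquad \omega=\frac1b-q_2\ge0.
$$

Since $F$ has the sign of $Y$, almost everywhere

$$
\operatorname{sgn}(Y)V'\ \ge\ |F|-\omega|V|\ \ge\ |V|'.
$$

Integration gives (7). By Lemma 3, $J(Q)=J(Y)$ is non-increasing in $b$, and Lemma 1 gives (ii).

**(ii) implies (iii).** The necessity proof of Theorem 2 used only Lemma 2, which covers both schemes. So $K$ has the form (4). Monotonicity and Lemma 5 now give (5), and in particular (iii).

**(iii) implies (i).** The necessity proof of Theorem 1 also used only Lemma 2. So $K$ is a probability density on $(0,\infty)$ satisfying (1). We show that the reverse of (1) holds as well.

Fix $x,y>0$ and $n\ge1$. Take two equally likely groups with

$$
\alpha(t|1)=2n,\qquad\alpha(t|0)=n\,\mathbb I(t>x)\qquad(t\ge0),
$$

and censor everyone at time $x+y$. Group 1 has the strictly larger hazard rate throughout. By Lemma 1, the inequality $C^S(1)\ge C_r$ for $r(z)=z$ forces $q_1^S(t|1)>q_1^S(t|0)$ for almost every $t\in[0,x+y]$. With $\tilde S=K*S$, the ratio $\tilde S(t|1)/\tilde S(t|0)$ is therefore decreasing on this interval, and

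$$
\tilde S(x+y|1)\,\tilde S(x|0)\le\tilde S(x|1)\,\tilde S(x+y|0).
$$

As $n\to\infty$, we have $\tilde S(t|1)\to\bar K(t)$ and $\tilde S(t|0)\to\bar K(t-x)$. Hence $\bar K(x+y)\le\bar K(x)\bar K(y)$.

Together with (1), this makes the continuous survival function $\bar K$ multiplicative, so it is exponential. ∎

## 5 Demonstration of Reversed Concordance

Our first example is constructed to show how large the failure of safety can be. Take the triangular kernel $K(u)=(1-|u|)^+$ with $b=0.05$, as in Gandy and Matcham (2022). Let $Z$ be uniform on $[0,1]$ and, for $\beta>0$, let

$$
\alpha(t|z)=\begin{cases}0,&t\le0.475,\\ \varepsilon^2z^\beta,&0.475<t\le0.5,\\ \varepsilon(2-z),&t>0.5.\end{cases}
$$

Independently of everything else, an individual is censored at time $0.5$ with probability $1-\varepsilon$, and at time $1$ otherwise.

Let $\varepsilon\to0$. Comparable pairs with first event in $(0.475,0.5]$ have probability of exact order $\varepsilon^2$, while later ones have probability $O(\varepsilon^3)$. Given $D_1=1$ and $T_1\le T_2$, the pair $(Z_1,Z_2)$ thus has limiting density $(\beta+1)z_1^\beta$. For $t\in(0.475,0.5]$, under either scheme,

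$$
\frac{q_b(t|z)}{\varepsilon}\ \longrightarrow\ (2-z)\int_{-\infty}^{(t-0.5)/b}K(u)\,du.
$$

The integral is at least $1/8$, so the limit is strictly decreasing in $z$. By dominated convergence, with $r(z)=z$,

$$
C^H(b),\,C^S(b)\to\int_0^1(\beta+1)z^\beta(1-z)\,dz=\frac1{\beta+2},\qquad C_r\to\frac{\beta+1}{\beta+2}.
$$

For $\beta=98$, the smoothed true model scores $0.01$ in the limit and the linear predictor $z$ scores $0.99$. The relevant events lie in the middle of the observation window, so boundary corrections do not help. With the exponential kernel, Theorems 2 and 3 guarantee at least $C_r$ at every bandwidth.

Our second example shows the size of the loss caused by a monotone kernel. Model $M_5$ of Gandy and Matcham has two equal groups followed until time 1. At time $0.9$, the hazard rate changes from $0.5$ to $10$ in one group and from $2$ to $1$ in the other. Hazard smoothing with the standard exponential kernel delays the crossing by $b\log[1+(1-e^{-0.9/b})/6]$. Let $d_b$ be the smaller of this delay and $0.1$. Lemma 1 gives

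$$
C^H(b)=\frac12+\frac{\frac35(1-e^{-2.25})+\frac9{11}e^{-2.25}\,(2e^{-11d_b}-1-e^{-1.1})}{4-(e^{-1.45}+e^{-1.9})^2}.
$$

Table 1 lists some values. At $b=0.05$ the loss relative to $C_\alpha$ is below $0.004$.

*Table 1: Population concordance of $M_5$ under exponential hazard smoothing.*

| $b$ | $0$ ($C_\alpha$) | $0.05$ | $0.2$ | $0.5$ | $\infty$ ($C^{td}$) |
|---|---|---|---|---|---|
| $C^H(b)$ | 0.6543 | 0.6506 | 0.6415 | 0.6314 | 0.6244 |

The arXiv version of Gandy and Matcham reports simulated values of $0.61$ for $C_\alpha$ and $0.44$ for $C^{td}$ in this model. We could not reconcile these with the printed hazard rates. By Lemma 5, the population value of $C^{td}$ for a true model is never below $1/2$.

## 6 Discussion

The hazard rate gives a proper concordance index, but smoothing with a standard kernel can make the true model score worse than chance. We have identified exactly which kernels protect it against time-constant competitors, and which make its concordance monotone in the bandwidth. Only the one-sided exponential kernel has both properties under both schemes. This supports the score (10) when predicted survival curves have to be smoothed before their concordance is computed.

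These are population results in continuous time, and they concern worst cases. A symmetric kernel usually has smaller bias for smooth hazard rates, and may score higher on a particular distribution. Safety also gives no protection against a competitor whose score varies with time. Finally, for estimated curves a smaller bandwidth increases the variance. Monotonicity settles the direction of the population effect, but choosing $b$ from data requires a sampling analysis that we have not undertaken.

## A Appendix

### A.1 Proofs

*Proof of Lemma 1.* Given $Z_1$ and $Z_2$, the sub-density of $T_1$ on the event $\{D_1=1,T_1\le T_2\}$ is $\alpha(t|Z_1)P(\tau\ge t\mid Z_1,Z_2)$. With $Y=q(\cdot|Z_1)-q(\cdot|Z_2)$, this gives

$$
\pi_{comp}=E\int_0^\tau\alpha(t|Z_1)\,dt,\qquad \pi_{comp}\Big(C_q-\frac12\Big)=\frac12E\int_0^\tau\operatorname{sgn}[Y(t)]\,\alpha(t|Z_1)\,dt.
$$

Add to each identity its version with the two individuals exchanged. The first sum bounds $E\int_0^\tau|\delta|$, and the second is the stated formula. ∎

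*Proof of Lemma 2.* We first note that (3) passes to limits. Suppose that $A_n\to A$, $B_n\to B$ and $\delta_n\to\delta$ pointwise on $(-\infty,\tau]$, with $|\delta_n|\le|\delta|$. Then

$$
\liminf|\delta_n|\mathbb I(B_n\delta_n>0)\ge|\delta|\mathbb I(B\delta>0),\qquad \limsup|\delta_n|\mathbb I(A_n\delta_n\ge0)\le|\delta|\mathbb I(A\delta\ge0).
$$

By Fatou's lemma and its reverse form, (3) for $(A_n,B_n,\delta_n)$ implies (3) for $(A,B,\delta)$. Taking $\delta_n=\delta\,\mathbb I_{[-n,n]}$, we may assume that $\delta$ has compact support. After a translation, we may also assume that this support and $\tau$ lie in $(0,\infty)$.

Take two equally likely groups, censor everyone at $\tau$, and let

$$
\alpha(t|1)=\varepsilon[1+\delta^+(t)],\qquad\alpha(t|0)=\varepsilon[1+\delta^-(t)]\qquad(t\ge0).
$$

As $\varepsilon\to0$, both survival functions tend to 1 pointwise. By dominated convergence, under either scheme and for every $t$ and $b$,

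$$
Y_{\varepsilon,b}(t):=\frac{q_b(t|1)-q_b(t|0)}{\varepsilon}\ \longrightarrow\ (K_b*\delta)(t).
$$

In case (a) put $A_\varepsilon=Y_{\varepsilon,1}$ and $B_\varepsilon=-1$, which corresponds to $r(z)=-z$. In case (b) put $A_\varepsilon=Y_{\varepsilon,b}$ and $B_\varepsilon=Y_{\varepsilon,b'}$. Let $\delta_\varepsilon=S(\cdot|0)S(\cdot|1)\,\delta$. The hypothesis and Lemma 1 give

$$
\int_0^\tau\operatorname{sgn}(B_\varepsilon)\,\delta_\varepsilon\le\int_0^\tau\operatorname{sgn}(A_\varepsilon)\,\delta_\varepsilon.
$$

Since $2\mathbb I(x>0)\le1+\operatorname{sgn}x\le2\mathbb I(x\ge0)$, inequality (3) holds for $(A_\varepsilon,B_\varepsilon,\delta_\varepsilon)$. Letting $\varepsilon\to0$ proves (3).

Now suppose that $K$ does not vanish on $(-\infty,0)$. The restrictions of $K_1$ and $K_2$ to this half-line are then linearly independent. Indeed, they have the same $L^1$ norm, so dependence would give $|K_1|=|K_2|$ there. Then $\int_{-x}^0|K|=\int_{-x/2}^0|K|$ for all $x>0$, and repeated halving shows that these integrals are zero.

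We can therefore find a bounded $g$ with compact support in $(0,\infty)$ such that $(K_1*g)(0)>0>(K_2*g)(0)$. By continuity, these signs persist on some interval $[-\rho,0]$. Let $\tau=0$ and $\delta=Mg-\mathbb I_{[-\rho,0]}$. For large $M$ we have $K_1*\delta>0>K_2*\delta$ on $[-\rho,0]$. In case (a), and in case (b) with $b=1$ and $b'=2$, the left side of (3) equals $\rho$ and the right side equals zero. This contradiction shows that $K$ is one-sided. ∎

*Proof of Lemma 3.* Let $\sigma_n(y)=\tanh(ny)$ and $J_n(b)=\int_0^\tau\sigma_n(Y)\,\delta\,dt$. Using $\sigma_n'\ge0$, then (6), and then integration by parts,

$$
\begin{aligned}
\frac{dJ_n}{db}=\int_0^\tau\sigma_n'(Y)V\delta\,dt
&\le\int_0^\tau\sigma_n'(Y)Y'V\,dt+M\int_0^\tau|Y|\sigma_n'(Y)\,dt\\
&\le|V(\tau,b)|-\int_0^\tau\sigma_n(Y)V'\,dt+M\int_0^\tau|Y|\sigma_n'(Y)\,dt.
\end{aligned}
$$

For every real $y$, including zero, $\sigma_n(y)\to\operatorname{sgn}y$ and $|y|\sigma_n'(y)\to0$. Both expressions are bounded by 1 in absolute value. The last line is therefore bounded uniformly in $n$ and $b$, and by (7) its limit is non-positive. Integrate between any two bandwidths and apply dominated convergence. ∎

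*Proof of Lemma 4.* In the exponential case $\partial_bk=uk/b^2=(k*k)/b^2$, so we take $m=k/b^2$.

In the Lomax case put $c=p/b$. Two integrations by parts give $\hat k(s)=s^{-1}-cs^{-2}+O(s^{-3})$, and hence

$$
1/\hat k(s)=s+c+O(1/s)\qquad(s\to\infty).
$$

The function $k$ is completely monotone. By (B3), $1/\hat k$ has the form (2) with $\nu(du)=m(u)\,du$, where $m$ is smooth, non-negative and non-increasing on $(0,\infty)$. The expansion gives $d=1$, and then $\kappa+\int m=c$ by monotone convergence. Consequently

$$
\hat m(s)=s+c-1/\hat k(s)=O(1/s).
$$

It follows that $m(0+)=\lim_{s\to\infty}s\hat m(s)$ is finite, so $m$ is bounded and absolutely continuous on $[0,\infty)$. Finally, $\partial_bk=k'+ck$ has Laplace transform $(s+c)\hat k-1=\hat m\hat k$. Hence $\partial_bk=m*k$. ∎

*Proof of Lemma 5.* The kernel is one-sided and decreasing on $(0,\infty)$. As $b\to0$, we therefore have $K_b*g\to g$ at the Lebesgue points of $g$, for $g=\alpha,f,S$. Both scores converge almost everywhere to $\alpha$, so the integrand of $J$ converges almost everywhere to $|\delta|$. Lemma 1 and dominated convergence give $C(b)\to C_\alpha$.

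As $b\to\infty$, we have $1\ge(K_b*S)(t)\ge\bar K(t/b)\to1$, and so

$$
b\,q^H_b(t|z)\to K(0+)\int_0^t\alpha(s|z)\,ds,\qquad b\,q^S_b(t|z)\to K(0+)\,[1-S(t|z)].
$$

Let $\Delta(t)=\int_0^t\delta$. In both schemes, the sign of the score difference tends to $\operatorname{sgn}\Delta$ wherever $\Delta\ne0$. On the set $\{\Delta=0\}$ we have $\delta=\Delta'=0$ almost everywhere. Since $S(\cdot|Z_2)-S(\cdot|Z_1)$ also has the sign of $\Delta$, dominated convergence gives $C(b)\to C^{td}$.

Finally, $J(\Delta)=\int_0^\tau|\Delta|'=|\Delta(\tau)|\ge J[r(Z_1)-r(Z_2)]$, so $C^{td}\ge C_r$. ∎
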